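\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\bs{\boldsymbol}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\I{\mathbb{I}}
\def\V{\mathbb{V}}
\def\pss{\boldsymbol{\pi}_{\mathrm{ss}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of the Steady-State Covariance Formulas\\ for Markov-switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the steady-state formulas of Cen, Srivastava, and Leonard for noisy consensus and noisy leader-follower tracking on a Markov switching graph. The assumptions are theirs: an ergodic Markov chain selects among finitely many connected undirected graphs, and the tracking problem has at least one leader. We measure the stacked moments by the sum of the Euclidean lengths of their blocks. Each graph contracts this norm, and by the triangle inequality switching cannot increase it. This single estimate handles the mean and the second moment, in both problems, in continuous and discrete time. It uses no stability theory of Markov jump linear systems. We also derive the continuous-time formula for two topologies by direct elimination, which removes its restriction to slow switching.
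\end{abstract}

\section{Introduction}\label{sec:intro}

Noise prevents a network of agents from agreeing exactly, and from tracking a reference exactly. The size of the remaining error is a standard measure of the quality of the network. For a fixed graph, it is obtained from a Lyapunov equation~\cite{young2010,patterson2010}. When the graph changes at random, the error depends on the law of the switching as well as on the graphs.

In this paper, we revisit the main result of Cen, Srivastava, and Leonard~\cite[Propositions~2 and~3]{cen2026}, whose work extends their conference paper~\cite{cen2017}. For a Markov switching graph (MSG) with an ergodic chain and connected undirected graphs, they show that the mean error vanishes in the limit, and they give the limiting second moment in closed form. The moments obey linear differential equations. The substance of the result is that the solutions converge and that the stated (pseudo)inverse gives the limit.

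The argument in~\cite{cen2026} views the transposed coefficient matrices as Laplacians of larger directed graphs. It finds their null spaces with a lemma from~\cite{matei2013} and locates their other eigenvalues. It then perturbs these matrices, in one way to project out consensus and in another to add leaders. Discrete time is treated separately through Perron--Frobenius theory.

A second route is available from the theory of Markov jump linear systems (MJLS). The squared error is a common Lyapunov function for all the graphs~\cite{olfati2004}, so the noiseless system is mean-square stable. General theorems then convert this into stability of the second-moment matrix and into convergence under additive noise~\cite{costa2005,costa2013}. The conversion relies on the invariance of the positive semidefinite cone and on decomposing arbitrary matrices into elements of that cone. Briat~\cite[Proposition~2.1]{briat2026} gives a concise recent form of it: in the sum of the trace norms of the blocks, the norm of the second-moment propagator equals the worst-case mean-square gain. This is the closest earlier statement to our Lemma~\ref{lem:contract} that we know.

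Our proof needs neither the larger graphs nor the conversion theorems, because the decay can be read directly from the coefficient matrix. Its ingredients are classical. Sums of block norms are customary for MJLS~\cite{costa2005}. Bounding a block matrix through the norms of its blocks is the idea behind block diagonal dominance~\cite{feingold1962} and hierarchical contraction~\cite{russo2013}. Shifting a generator to make it nonnegative is uniformization~\cite{jensen1953}.

The formulas are due to~\cite{cen2026,cen2017}, and our contributions are threefold. First, we prove the continuous-time formulas from one elementary lemma, which is indifferent to whether it is applied to means or second moments, and to consensus or tracking. Second, we obtain the discrete-time formulas~\cite[Propositions~7 and~8]{cen2026} from the same norm bounds. Third, we replace the series expansion behind the continuous-time two-topology formulas~\cite[Propositions~4 and~5]{cen2026} by an elimination that is valid at every switching rate.

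Section~\ref{sec:problems} puts the two problems in a common form and derives the moment dynamics. Section~\ref{sec:performance} proves the main theorem. Section~\ref{sec:two} treats two topologies, and Section~\ref{sec:conclusion} concludes. Discrete time is covered in~\ref{ap:dt}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and its operator norm, $A^+$ for the Moore--Penrose pseudoinverse, and $\diag_n(A_i)$ for the block-diagonal matrix with blocks $A_1,\dots,A_n$. The all-ones vector is $\mb 1_m$, the identity is $\I_m$ or $\I$, and $\V=\I_m-\frac1m\mb 1_m\mb 1_m^\top$. The Kronecker sum is $A\oplus A=A\otimes\I+\I\otimes A$. Thus $\vc(AX+XA^\top)=(A\oplus A)\vc(X)$ and $\vc(\mb z\mb z^\top)=\mb z\otimes\mb z$.

For a Euclidean space $U$ and a stacked vector $\mb y=(\mb y^1,\dots,\mb y^n)\in U^n$, we set
\[
\|\mb y\|=\sum_{i=1}^n|\mb y^i|,
\]
and we use $\|\cdot\|$ also for the induced operator norm.

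\section{Noisy consensus and tracking under Markov switching graphs}\label{sec:problems}

In this section, we recall the model of~\cite{cen2026} and show that all the moments of interest satisfy an equation of one form.

\subsection{Problem Statement}

Let $G_1,\dots,G_n$ be graphs on $m$ agents, with Laplacians $L_1,\dots,L_n$, and let $r(t)$ be the index of the graph in use at time $t$. The state $\mb x(t)\in\mathbb R^m$ evolves by
\begin{equation}\label{eq:model}
d\mb x=-Z_{r(t)}\mb x\,dt+F\,d\mb W,
\end{equation}
where $\mb W$ is a standard Wiener process and $F$ is any constant matrix. Let $Q=FF^\top$. The error is $\mb z=\Pi\mb x$, and the two problems are
\begin{align*}
\text{consensus:}&\quad Z_i=L_i, && \Pi=\V;\\
\text{tracking:}&\quad Z_i=L_i+K, && \Pi=\I_m.
\end{align*}
Here $K=\diag(\kappa_1,\dots,\kappa_m)$ has $\kappa_p>0$ if agent $p$ is a leader and $\kappa_p=0$ otherwise, and the reference has been moved to the origin. \emph{In the tracking problem we always assume that there is at least one leader.} The node errors are the diagonal entries of the limiting covariance $\Sigma_{\mathrm{ss}}$ of $\mb z$, and the system error $\mathrm E$ is its trace.

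\subsection{Markov Switching Graph}

The index $r(t)$ is a Markov chain with generator $\Gamma$, holding rates $v_i=-\Gamma_{ii}$, and distribution $\bs\pi(t)$. As usual, $r$ is a Markov chain and $\mb W$ a Wiener process with respect to a common filtration, and $\mb x(0)$ is square integrable and measurable at time $0$. This includes the case in which $\mb x(0)$, $r$, and $\mb W$ are independent.

\begin{assumption}\label{as:ergodic}
The chain is ergodic, so that $\bs\pi(t)$ converges to the stationary distribution $\pss$.
\end{assumption}

\begin{assumption}\label{as:connected}
Each $G_i$ is undirected, unweighted, and connected.
\end{assumption}

In both problems, $Z_i$ is symmetric and $\Pi Z_i=Z_i\Pi=Z_i$. It is also positive definite on $\range\Pi$. Indeed, $\mb u^\top L_i\mb u$ is the sum of $(u_p-u_q)^2$ over the edges, so it vanishes only for constant $\mb u$. A nonzero constant vector is not in $\range\V$, and it has $\mb u^\top K\mb u>0$. We fix $\lambda>0$ such that every $Z_i$ has all its eigenvalues on $\range\Pi$ at least $\lambda$.

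\subsection{Moment dynamics}

Let $\chi_i(t)=\mathbbm 1(r(t)=i)$. The stacked mean $\bs\nu$ has blocks $\mathbb E[\chi_i\mb z]$, and the stacked second moment $\mb c$ has blocks $\mathbb E[\chi_i\,\mb z\otimes\mb z]$. We treat them together by writing $\mb y^i=\mathbb E[\chi_i\bs\xi]$, with the symbols taken from either row of the following table:
\begin{equation}\label{eq:table}
\begin{array}{c|ccccc}
\mb y & \bs\xi & U & D_i & \mb b & \delta\\ \hline
\bs\nu & \mb z & \range\Pi & Z_i & \mb 0 & \lambda\\
\mb c & \mb z\otimes\mb z & \range(\Pi\otimes\Pi) & Z_i\oplus Z_i & \vc(\Pi Q\Pi) & 2\lambda
\end{array}
\end{equation}
In each row, $\bs\xi$ and $\mb b$ lie in $U$, and $D_i$ restricts to a symmetric operator on $U$ with eigenvalues at least $\delta$. For the second row, note that Kronecker products of eigenvectors of $Z_i$ are eigenvectors of $Z_i\oplus Z_i$, and the eigenvalues add.

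The next proposition is standard~\cite{costa2013}. We prove it to keep the paper self-contained.

\begin{proposition}\label{prop:moments}
For either row of~\eqref{eq:table}, the vector $\mb y(t)\in U^n$ satisfies
\begin{equation}\label{eq:ode}
\dot{\mb y}=-\mc T\mb y+\bs\pi(t)\otimes\mb b,\qquad\text{where}\quad \mc T=\diag_n(D_i)-\Gamma^\top\otimes\I\quad\text{on }U^n.
\end{equation}
\end{proposition}

\begin{proof}
We have $d\mb z=-Z_r\mb z\,dt+\Pi F\,d\mb W$. Let $\simeq$ denote equality up to the differential of a local martingale. It\^o's formula and Dynkin's formula give, respectively,
\[
d\bs\xi\simeq(\mb b-D_r\bs\xi)\,dt,\qquad d\chi_i\simeq\sum_j\Gamma_{ji}\chi_j\,dt.
\]
Since $\bs\xi$ is continuous and $\chi_i$ has finite variation, the product rule has no covariation term:
\[
d(\chi_i\bs\xi)\simeq\Big(\chi_i\mb b-D_i\chi_i\bs\xi+\sum_j\Gamma_{ji}\chi_j\bs\xi\Big)dt.
\]
By Gr\"onwall's inequality, $\sup_{s\le t}|\mb z(s)|$ is at most a constant times $|\mb z(0)|+\sup_{s\le t}|\mb W(s)|$, which is square integrable. Hence $\sup_{s\le t}|\bs\xi(s)|$ is integrable. The omitted local martingale is therefore dominated on $[0,t]$ by an integrable variable, and so it is a martingale. Taking expectations gives~\eqref{eq:ode}.
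\end{proof}

\section{Steady-state performance under Markov switching graphs}\label{sec:performance}

In this section, we prove the main theorem. We use two bounds on the norm $\|\cdot\|$. For operators $X_i$ on $U$, and for a nonnegative $n\times n$ matrix $B$ whose rows all sum to $a$,
\begin{equation}\label{eq:bounds}
\|\diag_n(X_i)\|\le\max_i|X_i|,\qquad \|B^\top\otimes\I\|\le a.
\end{equation}
The first is immediate. The second is the triangle inequality:
\[
\sum_i\Big|\sum_jB_{ji}\mb y^j\Big|\le\sum_j\sum_iB_{ji}|\mb y^j|=a\|\mb y\|.
\]

\begin{lemma}\label{lem:contract}
Let $D_1,\dots,D_n$ be symmetric operators on a Euclidean space $U$ with eigenvalues at least $\delta>0$, and let $\mc T$ be as in~\eqref{eq:ode}. Then $\|e^{-t\mc T}\|\le e^{-\delta t}$ for $t\ge0$. Moreover, $\mc T$ is invertible, and under Assumption~\ref{as:ergodic} every solution of~\eqref{eq:ode} converges to $\mc T^{-1}(\pss\otimes\mb b)$.
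\end{lemma}

\begin{proof}
Choose $a$ larger than $\delta$, all the holding rates, and all the eigenvalues of the $D_i$. Then $|a\I-D_i|\le a-\delta$, and $a\I_n+\Gamma$ is nonnegative with row sums $a$. By~\eqref{eq:bounds}, the operator
\[
2a\I-\mc T=\diag_n(a\I-D_i)+(a\I_n+\Gamma)^\top\otimes\I
\]
has norm at most $2a-\delta$. Therefore
\[
\|e^{-t\mc T}\|=e^{-2at}\,\|e^{t(2a\I-\mc T)}\|\le e^{-2at}e^{(2a-\delta)t}=e^{-\delta t}.
\]
It follows that $\int_0^\infty e^{-s\mc T}ds$ converges and is the inverse of $\mc T$. By dominated convergence,
\[
\mb y(t)=e^{-t\mc T}\mb y(0)+\int_0^te^{-s\mc T}\big(\bs\pi(t-s)\otimes\mb b\big)\,ds\;\longrightarrow\;\mc T^{-1}(\pss\otimes\mb b).\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Propositions 2 and 3]{cen2026}}]\label{thm:main}
Under Assumptions~\ref{as:ergodic} and~\ref{as:connected}, for any $F$, any $\bs\pi(0)$, and any square-integrable $\mb x(0)$, the following hold.
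\begin{enumerate}
\item In the consensus problem, $\bs\nu(t)\to\mb 0$ and
\[
\mb c(t)\to\overline{\mc M}_c^{\,+}\big(\pss\otimes\vc(\V Q\V)\big),\qquad
\overline{\mc M}_c=\diag_n(\V L_i\V\oplus\V L_i\V)-\Gamma^\top\otimes\V\otimes\V.
\]
\item In the tracking problem with at least one leader, $\bs\nu(t)\to\mb 0$ and
\[
\mb c(t)\to\mc M_k^{-1}\big(\pss\otimes\vc(Q)\big),\qquad
\mc M_k=\diag_n\big((L_i+K)\oplus(L_i+K)\big)-\Gamma^\top\otimes\I_{m^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:moments} and Lemma~\ref{lem:contract} to the two rows of~\eqref{eq:table}. The first row gives $\bs\nu(t)\to\mb 0$, and the second gives $\mb c(t)\to\mc T^{-1}(\pss\otimes\mb b)$. For tracking, $U=\mathbb R^{m^2}$ and $\mc T=\mc M_k$, so we are done.

For consensus, $\V L_i\V=L_i$, so $\overline{\mc M}_c$ agrees with $\mc T$ on $U^n$. Since $L_i$ commutes with $\V$, the matrix $\overline{\mc M}_c$ commutes with $\I_n\otimes\V\otimes\V$, the orthogonal projector onto $U^n$. It is thus block diagonal with respect to $U^n$ and its orthogonal complement. The pseudoinverse of such a matrix is taken block by block, so $\overline{\mc M}_c^{\,+}$ agrees with $\mc T^{-1}$ on $U^n$, which contains $\pss\otimes\mb b$.
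\end{proof}

Because the mean tends to zero, $\vc(\Sigma_{\mathrm{ss}})$ is the sum of the blocks of the limit $\mb c_{\mathrm{ss}}$. This gives the system and node errors from which the robustness and centrality indices of~\cite{cen2026} are defined.

\begin{remark}
The proof of~\cite[Proposition~2]{cen2026} asserts that $0$ is a simple eigenvalue of $\overline{\mc M}_c$. This fails for $n\ge2$, since $\overline{\mc M}_c(\mb a\otimes\mb 1_{m^2})=\mb 0$ for every $\mb a\in\mathbb R^n$. The formula itself is unaffected, because it involves only the block of $\overline{\mc M}_c$ on $U^n$.
\end{remark}

\section{The Two-Topology MSG at Any Switching Rate}\label{sec:two}

In this section, we take $n=2$ and solve the steady-state equation explicitly. Let $\beta=v_1+v_2$, let $\pss=(\pi_1,\pi_2)=(v_2,v_1)/\beta$, and let $\alpha=\beta\pi_1\pi_2$. With $U$, $D_i$, and $\mb b$ from the second row of~\eqref{eq:table}, define
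\[
S_i=(Z_i\oplus Z_i)^+,\qquad \Delta=S_2-S_1,\qquad \Omega=(\Pi\otimes\Pi)(\pi_2S_1+\pi_1S_2).
\]
The matrix $S_i$ preserves $U$ and $U^\perp$ and inverts $D_i$ on $U$. Hence $\Omega$ is positive definite on $U$ and zero on $U^\perp$, and $\I+\beta\Omega$ is invertible. The vector $S_i\mb b$ is the vectorized steady-state covariance for the fixed graph $G_i$.

\begin{proposition}\label{prop:two}
Let $n=2$, and let Assumptions~\ref{as:ergodic} and~\ref{as:connected} hold. For consensus, and for tracking with at least one leader, and for every $\beta>0$,
\begin{equation}\label{eq:two}
\vc(\Sigma_{\mathrm{ss}})=(\pi_1S_1+\pi_2S_2)\mb b-\alpha\,\Delta(\I+\beta\Omega)^{-1}\Delta\mb b.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mb c^1,\mb c^2\in U$ be the blocks of $\mb c_{\mathrm{ss}}$, and set $\mb f=v_2\mb c^2-v_1\mb c^1$. The equation $\mc T\mb c_{\mathrm{ss}}=\pss\otimes\mb b$ reads
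\[
\mb c^1=S_1(\pi_1\mb b+\mb f),\qquad \mb c^2=S_2(\pi_2\mb b-\mb f).
\]
Substituting into $\mb f=\beta(\pi_1\mb c^2-\pi_2\mb c^1)$ gives $\mb f=\alpha\Delta\mb b-\beta\Omega\mb f$, so $\mb f=\alpha(\I+\beta\Omega)^{-1}\Delta\mb b$. Adding the two blocks gives $\mb c^1+\mb c^2=(\pi_1S_1+\pi_2S_2)\mb b-\Delta\mb f$, which is~\eqref{eq:two}.
\end{proof}

Multiplying~\eqref{eq:two} on the left by $\vc(\I_m)^\top$ gives the system error, and reading off diagonal entries gives the node errors. These are the formulas of~\cite[Propositions~4 and~5]{cen2026}, which are stated there for sufficiently small $\beta$.

\section{Conclusion}\label{sec:conclusion}

For an ergodic chain on connected undirected graphs, the steady-state formulas of~\cite{cen2026} follow from two facts: every graph contracts the error, and switching cannot increase a sum of block norms. Connectivity of each graph, together with a leader in the tracking problem, is used only to obtain $\lambda>0$. Ergodicity is used only through the convergence of $\bs\pi(t)$. Edge weights play no role, so the proof also applies to positively weighted graphs. It does not cover the case in which only the union of the graphs is connected, since the individual graphs then need not contract.

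\setcounter{section}{0}
\renewcommand\thesection{Appendix \Roman{section}}

\section{Discrete-Time Networks}\label{ap:dt}

The discrete-time model of~\cite{cen2026} is
\[
\mb x(k+1)=e^{-Z_{r(k)}}\mb x(k)+F\mb w(k),
\]
where $r(k)$ is a Markov chain with transition matrix $P$ and distribution $\bs\pi(k)$. Given the history $\mc F_k$ of $\mb x$ and $r$ up to step $k$, the noise $\mb w(k)$ is standard Gaussian, the next index $r(k+1)$ is drawn from row $r(k)$ of $P$, and the two are independent. We keep the definitions of $Z_i$, $\Pi$, $\mb z$, $\chi_i$, $\bs\nu$, and $\mb c$, and we let
\[
\mc A=(P^\top\otimes\Pi\otimes\Pi)\,\diag_n\big(\Pi e^{-Z_i}\Pi\otimes\Pi e^{-Z_i}\Pi\big).
\]

\begin{theorem}[{\cite[Propositions 7 and 8]{cen2026}}]\label{thm:dt}
Let Assumptions~\ref{as:ergodic} and~\ref{as:connected} hold, and let $\mb x(0)$ be square integrable. For consensus, and for tracking with at least one leader, the matrix $\I-\mc A$ is invertible, and
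\[
\bs\nu(k)\to\mb 0,\qquad \mb c(k)\to(\I-\mc A)^{-1}\big(\pss\otimes\vc(\Pi Q\Pi)\big).
\]
\end{theorem}

\begin{proof}
We have $\mb z(k+1)=e^{-Z_{r(k)}}\mb z(k)+\Pi F\mb w(k)$ and $e^{-Z_i}\otimes e^{-Z_i}=e^{-(Z_i\oplus Z_i)}$. Hence, for either row of~\eqref{eq:table},
\[
\mathbb E\big[\chi_i(k+1)\bs\xi(k+1)\,\big|\,\mc F_k\big]=P_{r(k),i}\big(e^{-D_{r(k)}}\bs\xi(k)+\mb b\big).
\]
Taking expectations gives
\[
\mb y(k+1)=\mc R\mb y(k)+\bs\pi(k+1)\otimes\mb b,\qquad\text{where}\quad\mc R=(P^\top\otimes\I)\diag_n(e^{-D_i})\quad\text{on }U^n.
\]
By~\eqref{eq:bounds}, $\|\mc R\|\le e^{-\delta}<1$. By dominated convergence,
\[
\mb y(k)=\mc R^k\mb y(0)+\sum_{\ell=0}^{k-1}\mc R^\ell\big(\bs\pi(k-\ell)\otimes\mb b\big)\;\longrightarrow\;(\I-\mc R)^{-1}(\pss\otimes\mb b).
\]
In the first row, $\mb b=\mb 0$. In the second, $\mc A$ equals $\mc R$ on $U^n$ and vanishes on its orthogonal complement. So $\I-\mc A$ is invertible, and its inverse agrees with $(\I-\mc R)^{-1}$ on $U^n$.
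\end{proof}

In particular, the pseudoinverse in~\cite[Proposition~7]{cen2026} is an ordinary inverse.

\end{document}
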